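# Identified causal effects in linear models: instrumental variable form and exact confidence sets

Claude

*Autonomous unpublished manuscript*

**Abstract** An effect identified by an instrumental variable can be computed by two regressions. In a Gaussian model it also has a confidence set whose coverage is exact, however weak the instrument. We show that neither property is peculiar to instruments. We consider Gaussian models with a known directed acyclic graph or regression graph and any number of latent variables. Every effect with a rational identification formula is a two-stage least squares coefficient for fixed linear combinations of variables from several independent units. Our main result is that a nontrivial exact confidence set exists if and only if the effect is generically identified up to finitely many values. With $n$ observed variables and at least $n+2$ mean-zero observations, our set is unbiased and has exactly the nominal coverage at every parameter value, including those where identification fails. For a rationally identified effect, at almost every parameter value, it is asymptotically an interval of Cramér–Rao length. The general construction is randomized through an ancillary statistic. For the proxy formulas of Stanghellini and Pakpahan we also give an elementary construction based on sign changes.

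**Keywords** Causal effect · Confounder · Directed acyclic graph · Identification · Latent variable · Similar test · Weak identification

**Mathematics Subject Classification** Primary 62F25; Secondary 62H15, 62H22

## 1 Introduction

When a treatment and a response share an unobserved cause, the classical remedy in a linear system is an instrumental variable (IV). An instrument does more than identify the effect. The estimate comes from two regressions, and under Gaussianity the confidence set of Anderson and Rubin (1949) has exactly the nominal coverage, even if the instrument is irrelevant. With a single instrument, that set is also unbiased and asymptotically efficient.

Many other identification formulas are now known. Kuroki and Pearl (2014) and Stanghellini and Pakpahan (2015) replace the instrument by two proxies of the confounder; see Miao et al. (2018) for the nonparametric version. Broader criteria and algorithms are in Foygel et al. (2012), Leung et al. (2016), Barber et al. (2022), Sturma and Drton (2025), Hochsprung et al. (2026) and Hollering et al. (2026).

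Stanghellini and Pakpahan stress that their formulas need only univariate regressions, and they suggest the bootstrap for standard errors. They also note that the denominators may vanish, and this matters for inference. If an effect can take arbitrarily large values near a distribution where identification fails, every almost surely bounded interval has worst-case coverage zero, see Gleser and Hwang (1987) and Dufour (1997).

We ask whether the two practical advantages of an instrument survive when one goes beyond instruments. For Gaussian models with a known graph, they do.

- Every rationally identified effect is an IV coefficient, once variables from independent units may be added together (Theorem 1). This gives an elementary exact confidence set (Theorem 2).
- A nontrivial exact confidence set exists precisely when the effect is generically identified up to finitely many values. The set can be chosen unbiased and, at almost every parameter value, asymptotically efficient around the true effect (Theorem 3, the main result).
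- More generally, every hypothesis given by one polynomial equation in a Gaussian covariance matrix has an exact, unbiased randomized test that agrees asymptotically with the Wald test at nonsingular points (Theorem 4).

Earlier methods have some of these properties. Moreira (2003) obtains similar tests, that is, tests with constant null rejection probability, when all endogenous coefficients are specified. For one coefficient among several, the methods of Dufour and Taamouti (2005) and Guggenberger et al. (2012, 2019) control the level but are not exactly similar. The same is true of the two-step method of Chaudhuri and Zivot (2011) and the curvature bounds of Andrews and Mikusheva (2016). Sturma et al. (2024) test general polynomial constraints with asymptotic guarantees at singularities. Exactly similar tests for a product of two normal means with known variances are given by van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021).

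The closest work is that of Wijsman (1958), developed by Linnik (1968). Wijsman turns a polynomial relation among the parameters of an exponential family into a differential operator that produces similar tests. The bare existence of similar tests is thus due to him, and his device is our starting point. The new step is to choose the function on which the operator acts so that the test is also unbiased, efficient, and consistent uniformly near singularities. We know of no earlier confidence set that is both exact and asymptotically efficient, even for the proxy formula.

The paper is organized as follows. Sections 2 and 3 introduce the models and the notion of identification, and Sect. 4 states the problem. Sections 5 and 6 give the IV form and the elementary confidence set. Section 7 contains the main results. Section 8 returns to Coleman's study, and Sect. 9 concludes. Proofs are in the appendices.

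## 2 Directed acyclic graph models with latent variables

In a Gaussian directed acyclic graph (DAG) model, each variable is a linear function of its parents plus a centered Gaussian residual. The residuals are independent and have positive variances. The parameter $\theta$ lists the coefficients and the variances. Only a subvector $V$ of $n$ variables is observed. Its covariance matrix $\Sigma(\theta)$ is polynomial in $\theta$, as is every direct or total effect. For regression graphs, see Wermuth and Sadeghi (2012), the parametrization is rational and its domain is convex. We use only the following features.

**Definition 1** (*Model and effect*) The parameter space $\Theta$ is a connected open subset of a Euclidean space. The positive definite matrix $\Sigma(\theta)$ and the real effect $\alpha(\theta)$ are rational in $\theta$, without poles in $\Theta$. The effect is not constant.

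We write $K=\Sigma^{-1}$. The data are independent copies $V^{(1)},\dots,V^{(N)}$ of $V\sim\mathcal N(0,\Sigma)$, and $S=\sum_i V^{(i)}V^{(i)T}$. An unknown mean is removed by the usual orthogonal transformation, at the cost of one observation.

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $\mathbb S_+$ be its positive definite cone. Gradients refer to this inner product. We fix a level $a\in(0,1)$ and let $z_*$ be the upper $a/2$ quantile of the standard normal distribution.

## 3 Parametric identification

**Definition 2** (*Identifiable effect*) The effect is *identifiable* if the function $\alpha(\theta)$ is algebraic over the field generated over $\mathbb R$ by the entries of $K(\theta)$. It is *rationally identifiable* if it belongs to this field.

For an identifiable effect, clearing denominators in its minimal polynomial gives a polynomial $P(K,t)$ such that

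$$P(K(\theta),\alpha(\theta))=0\qquad\text{for all }\theta\in\Theta. \tag{3.1}$$

For almost every $\theta$, the polynomial $P(K(\theta),\cdot)$ has finitely many real roots. We call them the *candidate values* at $\theta$. They include every value of the effect compatible with $\Sigma(\theta)$. Under rational identifiability there is exactly one.

If the effect is not identifiable, then for almost every $\theta$ a whole interval of values is compatible with $\Sigma(\theta)$, see Appendix D. Definition 2 is therefore the generic finite-to-one notion used by Stanghellini and Pakpahan, applied to a single effect.

The Cramér–Rao bound for an identifiable effect is, for almost every $\theta$,

$$v(\theta)=\sup_{u:\ dK(u)\ne0}\ \frac{\{d\alpha(u)\}^2}{\tfrac12\operatorname{tr}\{(\Sigma\, dK(u))^2\}}, \tag{3.2}$$

where $d$ denotes the differential at $\theta$. The other parameters need not be identified.

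## 4 The inference problem

**Definition 3** (*Exact confidence set*) A confidence set $\mathcal C$ is *exact* if $\Pr_\theta\{\alpha(\theta)\in\mathcal C\}=1-a$ for every $\theta\in\Theta$. An exact set is *unbiased* if $\Pr_\theta(t\in\mathcal C)\le1-a$ for all $t$ and $\theta$. It is *trivial* if, for almost every $\theta_0$,

$$\Pr{}_\theta\{\alpha(\theta_0)\in\mathcal C\}=1-a\qquad\text{for all }\theta\in\Theta.$$

A trivial set covers false values as often as the true one.

With an instrument $Z$, the hypothesis $\alpha=t$ implies that $Z$ and $Y-tX$ are uncorrelated. Inverting the $t$-test of this statement gives the Anderson–Rubin set. Consider instead the proxy model

$$Y=\alpha X+\lambda_1U+e_1,\qquad W=\lambda_2U+e_2, \tag{4.1}$$

where $U$ is latent and $(e_1,e_2)$ is independent of $(U,X,Z)$. The two errors may be correlated, which covers an arrow from $W$ to $Y$. Formula (8.1) of Stanghellini and Pakpahan (2015), without covariates, is the root $t$ of

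$$\det\operatorname{cov}\{(X,Z),\,(Y-tX,W)\}=0. \tag{4.2}$$

Their formula (8.2) expresses the same root through the entries of $K$:

$$(k_{xy}+tk_{yy})k_{zw}-(k_{xw}+tk_{yw})k_{zy}=0. \tag{4.3}$$

Equation (4.2) says that an *unknown* combination of $Y-tX$ and $W$ is uncorrelated with $(X,Z)$. The null hypothesis is curved and has singular points, so the Anderson–Rubin argument does not apply. Other graphs lead to polynomials of higher degree.

## 5 A general instrumental variable form

The root of (4.2) is the coefficient of $X$ in the two-stage least squares regression of $Y$ on $(X,W)$ with instruments $(X,Z)$, see Tchetgen Tchetgen et al. (2024). Every rational formula has such a form after pooling units.

**Theorem 1** *Suppose that for every $\theta$ and $c>0$ there is a $\theta'$ with $\Sigma(\theta')=c\Sigma(\theta)$ and $\alpha(\theta')=\alpha(\theta)$. Then $\alpha$ is rationally identifiable if and only if there are fixed linear combinations $Y^*$, $X^*=(X_1^*,\dots,X_r^*)$ and $Z^*=(Z_1^*,\dots,Z_r^*)$ of the variables of finitely many independent units such that:*

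1. *for every $\theta$, the vector $(Y^*,X^*,Z^*)$ is nonsingular Gaussian and*
$$Y^*=\alpha(\theta)X_1^*+\beta_2(\theta)X_2^*+\dots+\beta_r(\theta)X_r^*+R,$$
*with $R$ independent of $Z^*$;*
2. *for almost every $\theta$, the matrix $\operatorname{cov}(Z^*,X^*)$ is nonsingular.*

*Proof* See Appendix A. □

The scaling assumption holds for direct and total effects in DAGs and regression graphs: multiply all residual and context covariances by $c$. The proof combines the linearization behind the universality of determinants (Valiant 1979) with a pooling of units in the spirit of Scheffé (1943). Many units may have to be pooled, and the resulting estimator need not be efficient.

## 6 Exact confidence sets from sign changes

In this section the units are independent and identically distributed, but not necessarily Gaussian. Each has a response $Y$, a treatment $X$, a vector $\mathbf W$ of $r-1$ further regressors and a vector $\mathbf Z$ of $r$ instruments. Put $\mathbf M=(Y-\alpha X,\mathbf W^T)^T$.

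**Definition 4** (*Reflection condition*) There is a matrix $H$ with $\det H=-1$ such that $(\mathbf Z,H\mathbf M)$ and $(\mathbf Z,\mathbf M)$ have the same distribution.

The matrix $H$ need not be known. The condition holds in two cases of interest.

(a) *Gaussian IV systems.* Suppose that $(\mathbf Z,\mathbf M)$ is centered Gaussian, and that some $R=\gamma^T\mathbf M$ has positive variance and is uncorrelated with $\mathbf Z$. Put $c=\operatorname{cov}(\mathbf M,R)/\operatorname{var}(R)$. Then $R$ is independent of $(\mathbf Z,\mathbf M-cR)$. The matrix $H=I-2c\gamma^T$ replaces $R$ by $-R$, and its determinant is $-1$ because $\gamma^Tc=1$. This covers every system in Theorem 1.

(b) *Proxy systems.* Suppose that

$$(Y-\alpha X,\,W^T)^T=\lambda U+\Pi C+e,\qquad \dim U\le\dim W=\dim Z, \tag{6.1}$$

where $C$ contains observed covariates, possibly including a constant. Let $e\sim\mathcal N(0,\Psi)$ be nonsingular and independent of $(U,X,Z,C)$, whose distribution is arbitrary. The columns of $\lambda$ lie in a hyperplane. Let $H_0$ be the reflection in that hyperplane for the inner product defined by $\Psi^{-1}$. It fixes $\lambda U$ and preserves the distribution of $e$. With $\mathbf Z=(X,Z,C)$ and $\mathbf W=(W,C)$, take for $H$ the map $(x,C)\mapsto(H_0(x-\Pi C)+\Pi C,\ C)$.

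Now divide $N=Bm$ units into $B$ batches of size $m\ge r$. For batch $b$ compute

$$T_b(t)=\det\Big\{\frac1m\sum_{i\in b}\mathbf Z_i\,(Y_i-tX_i,\ \mathbf W_i^T)\Big\}=p_b-tq_b,$$

so that $p_b/q_b$ is the IV estimate from that batch. Let $\pi(t)$ be the fraction of sign vectors $\epsilon\in\{-1,1\}^B$ for which $|\sum_b\epsilon_bT_b(t)|\ge|\sum_bT_b(t)|$. Define

$$\mathcal C^{\pm}=\{t:\pi(t)>a\}.$$

**Theorem 2** *Assume the reflection condition.*

1. *Conditionally on the instruments, $\mathcal C^\pm$ covers $\alpha$ with probability at least $1-a$. Equality holds if $2^{B-1}a$ is an integer and the conditional distributions of the $T_b(\alpha)$ have no atoms.*
2. *Suppose also that all moments are finite, that $E\{\mathbf Z(X,\mathbf W^T)\}$ is nonsingular, and that the full-sample IV estimator $\hat\alpha$ has asymptotic variance $v_0/N$ with $v_0>0$. Let $B,m\to\infty$. For every $\varepsilon\in(0,z_*)$, with probability tending to one, $\mathcal C^\pm$ contains the interval $\hat\alpha\pm(z_*-\varepsilon)\sqrt{v_0/N}$ and is contained in $\hat\alpha\pm(z_*+\varepsilon)\sqrt{v_0/N}$.*

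*Proof* See Appendix B. □

Sign changes of batch statistics are a known tool, see Hartigan (1969) and Canay et al. (2017). The point here is that the determinant is exactly symmetric in finite samples, whatever the strength of the instruments or proxies.

In case (b) and in the systems of Theorem 1, there are no atoms when the instrument matrix of every batch has full column rank. Indeed, $T_b(\alpha)$ is then a nonconstant polynomial in nonsingular Gaussian errors.

## 7 A general rule for exact and efficient inference

Theorems 1 and 2 give an exact set for every rationally identified effect, at dyadic levels and with a possible loss of efficiency. Our main result removes these restrictions and adds unbiasedness.

**Theorem 3** *Consider a model and an effect as in Definition 1, and let $N\ge n+2$. A nontrivial exact confidence set for $\alpha$ exists if and only if $\alpha$ is identifiable. In that case there are sets $\mathcal C_N$ with the following properties.*

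1. *For every $N\ge n+2$, the set $\mathcal C_N$ is exact and unbiased.*
2. *For almost every $\theta$, every $t$ that is not a candidate value is covered with probability strictly less than $1-a$.*
3. *For almost every $\theta$, there are random centers $\hat\alpha_N$ such that $\sqrt N(\hat\alpha_N-\alpha)$ converges in distribution to $\mathcal N(0,v(\theta))$ and the following holds. Write $I_N(x)$ for the interval $\hat\alpha_N\pm x\sqrt{v(\theta)/N}$. For all sufficiently small $\varepsilon,\delta>0$, with probability tending to one, every point of $\mathcal C_N$ is within $\delta$ of a candidate value, and*
$$I_N(z_*-\varepsilon)\ \subseteq\ \mathcal C_N\cap[\alpha-\delta,\alpha+\delta]\ \subseteq\ I_N(z_*+\varepsilon).$$
*If $\alpha$ is rationally identifiable, these inclusions hold for the whole set $\mathcal C_N$.*

*Proof* See Appendix D. □

The bound $v(\theta)$ takes account of all overidentifying equality constraints. The set is obtained by inverting a test, which is of interest in its own right.

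For a real polynomial $F$ on $\mathbb S$, put $\nu=N-n-1$ and $\hat K=\nu S^{-1}$. The Wald statistic for the hypothesis $F(K)=0$ is

$$z=\frac{F(\hat K)}{\big[(2/\nu)\operatorname{tr}\{(\hat K\nabla F(\hat K))^2\}\big]^{1/2}}. \tag{7.1}$$

We measure the distance from $K$ to the complex zeros of $F$ by

$$\delta_F(K)=\inf\{\|u\|:\ u\text{ complex symmetric},\ F(K^{1/2}(I+u)K^{1/2})=0\},$$

with the Frobenius norm.

**Theorem 4** *Fix $n$, $a$ and $d\ge1$. For every $N\ge n+2$ and every nonzero real polynomial $F$ of degree at most $d$, there is a rejection probability $\varphi_{F,N}(S)\in[0,1]$, smooth in $S$, with the following properties.*

1. *$E_K\varphi_{F,N}=a$ if $F(K)=0$, and $E_K\varphi_{F,N}>a$ otherwise.*
2. *If $F(K_0)=0$, $\nabla F(K_0)\ne0$ and $\sqrt N(K_N-K_0)$ converges, then $\varphi_{F,N}-1\{|z|>z_*\}\to0$ in probability under $K_N$.*
3. *For arbitrary sequences $F_N$ of such polynomials and $K_N\in\mathbb S_+$, the power tends to one whenever $\sqrt N\,\delta_{F_N}(K_N)\to\infty$.*

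*Proof* See Appendix C. □

A polynomial in $\Sigma$ becomes a polynomial in $K$ after multiplication by a power of $\det K$. The theorem therefore applies to a tetrad, a pentad, or any other single polynomial constraint of a latent variable model.

The idea is as follows. Integration by parts in the Wishart density gives an operator $F(D)$ with $E_K\{F(D)^2g\}=F(K)^2E_Kg$. For $g>0$, the statistic $a+F(D)^2g$ thus has property 1. It must also lie in $[0,1]$ and be close to the Wald test. Where $F$ is nearly linear on the scale of the sampling error, this asks $g$ to solve a second-order version of the equation of Stein (1972). We join such solutions across scales, with bounds that depend on $F$ only through its degree.

For the polynomial (4.3), property 3 has a simple form. Let $\rho$ be the smaller canonical correlation between $(X,Z)$ and $(Y-tX,W)$. A perturbation with $\|u\|<1$ changes their standardized cross-covariance matrix by at most $\|u\|/(1-\|u\|)$ in operator norm. Hence $\delta_F(K)\ge\rho/2$, and the test is consistent whenever $\sqrt N\rho\to\infty$. No level $a$ test of (4.2) has a better rate: setting $\rho$ to zero gives a null distribution at Kullback–Leibler divergence $-\frac N2\log(1-\rho^2)$.

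## 8 Coleman's research revisited

Stanghellini and Pakpahan (2015, Sect. 10) study the effect of attending a Catholic school, $D$, on a test score $Y$, with unmeasured ability $U$. They use a background variable $O$, the geographic area $Z$ and a covariate, there called $X$. Their formula (10.1) is the IV coefficient of $D$ with regressors $(D,O,X)$ and instruments $(D,Z,X)$. Their formula (10.2) interchanges $O$ and $Z$.

Since $D$ is binary, the relevant result is Theorem 2 in case (b). For (10.1), assume that students are sampled independently. Assume also that $Y-\alpha D$ and $O$ are linear in $(1,U,X)$, with nonsingular Gaussian errors independent of $(U,D,Z,X)$. Ability may have any distribution, and the choice of school may depend on $(U,Z,X)$ in any way.

Take six batches, include an intercept, and put $a=1/32$. Then $\mathcal C^\pm$ excludes $t$ exactly when $T_1(t),\dots,T_6(t)$ are all positive or all negative. Given instrument matrices of full rank, its coverage is exactly $31/32$.

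If the six denominators $q_b$ have the same sign, the set is the interval from the smallest to the largest of the six batch estimates. If their signs differ, the set is unbounded, which signals that the proxies may be too weak. Coverage is unchanged even if $O$ or $Z$ is unrelated to ability.

## 9 Conclusions

In Gaussian linear models with a known graph, generic identification up to finitely many values is exactly the condition for nontrivial exact inference on an effect. Exactness and unbiasedness then have no first-order cost at almost every parameter value. Every rational identification formula is, after pooling units, an IV formula.

The general construction has limits. It needs Gaussianity and is randomized through an ancillary statistic. The randomization becomes negligible for the efficient interval, but it can dominate within a distance of order $N^{-1/2}$ from a singularity. We have not evaluated the constants, so we make no claim about its power in small samples. For the proxy formulas, the sign-change set is the more practical procedure.

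## Appendix A: Proof of Theorem 1

If the variables exist, Cramer's rule expresses $\alpha$ rationally in their covariances, which are linear in $\Sigma$.

Conversely, suppose that $q(\Sigma)\alpha=p(\Sigma)$ on $\Theta$, with $q(\Sigma(\theta))\not\equiv0$. By the scaling assumption, the identity holds separately for the homogeneous components of each degree. We may therefore take $p$ and $q$ homogeneous of a common degree $d$, and $d\ge1$ because $\alpha$ is not constant. Expand

$$q(\Sigma)t-p(\Sigma)=\sum_{j=1}^J c_j\,t^{e_j}x_{j1}\cdots x_{jd},$$

where $e_j\in\{0,1\}$ and each $x_{jk}$ is an entry of $\Sigma$. Put $x_0=\sigma_{11}>0$ and $\gamma_{j0}=t^{e_j}$. Consider the equations

$$x_0\gamma_{jk}=x_{jk}\gamma_{j,k-1}\quad(1\le j\le J,\ 1\le k\le d),\qquad x_0\sum_jc_j\gamma_{jd}=0.$$

These are $r=Jd+1$ linear equations in the $r$ unknowns $\beta=(t,(\gamma_{jk})_{k\ge1})$. Eliminating the $\gamma_{jk}$ leaves $qt-p=0$. Hence there is a solution with $t=\alpha(\theta)$ for every $\theta$, and it is unique when $q\ne0$.

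Write the system as $A(\Sigma)\beta=b(\Sigma)$. Every entry is a linear form in $\Sigma$. Regard $b$ as column $0$ of $A$, and put $X_0^*=Y^*$. Start with all the new variables equal to zero. For each term $c\sigma_{kl}$ in entry $(i,j)$, take a new unit, add its $V_k$ to $Z_i^*$ and add its $cV_l$ to $X_j^*$. Finally, add to each $X_j^*$, $0\le j\le r$, a variable from a further new unit.

By independence of the units, $\operatorname{cov}(Z^*,X^*)=A(\Sigma)$ and $\operatorname{cov}(Z^*,Y^*)=b(\Sigma)$. The $Z_i^*$ are independent with positive variances, and the final additions make the joint covariance matrix nonsingular. The residual $Y^*-\beta^TX^*$ is uncorrelated with $Z^*$, hence independent of it. □

## Appendix B: Proof of Theorem 2

Applying $H$ to every unit of a batch multiplies $T_b(\alpha)$ by $-1$. Given the instruments, the $T_b(\alpha)$ are therefore independent and symmetric. Given also their absolute values, the observed statistic is distributed as a uniform draw from its sign-changed versions. Thus $\Pr\{\pi(\alpha)\le a\}\le a$.

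Without atoms, the $2^{B-1}$ pairs $\{\epsilon,-\epsilon\}$ almost surely give distinct values. Then $\pi(\alpha)$ is uniform on $\{j/2^{B-1}:1\le j\le2^{B-1}\}$, which proves part 1.

For part 2, put $q_0=\det E\{\mathbf Z(X,\mathbf W^T)\}$ and $A_b=\sqrt m\,T_b(\alpha)$. The reflection condition gives $\det E(\mathbf Z\mathbf M^T)=0$. Expanding the determinant around this mean,

$$A_b=m^{-1/2}\sum_{i\in b}\psi_i+r_b,$$

where the $\psi_i$ are independent and centered, with variance $q_0^2v_0$. The moment assumption gives $Er_b^2=O(1/m)$, $EA_b^4=O(1)$ and $E(q_b-q_0)^2=O(1/m)$. Symmetry gives $EA_b=0$, so $Er_b=0$. Comparing with the same expansion for the full sample,

$$B^{-1/2}\sum_bA_b=q_0\hat x+o_p(1),\qquad\hat x=\sqrt N(\hat\alpha-\alpha).$$

Write $t=\alpha+x/\sqrt N$. Then

$$\sqrt{m/B}\,\sum_b\epsilon_bT_b(t)=B^{-1/2}\sum_b\epsilon_bA_b-xB^{-1}\sum_b\epsilon_bq_b.$$

With all signs positive, this equals $q_0(\hat x-x)+(1+|x|)o_p(1)$. With random signs and given the data, the first term converges in distribution to $\mathcal N(0,q_0^2v_0)$, in probability. This follows from Lyapunov's theorem, since $B^{-1}\sum A_b^2\to q_0^2v_0$ and $B^{-2}\sum A_b^4\to0$. The coefficient of $x$ is centered, with conditional variance $B^{-2}\sum q_b^2\to0$.

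It follows that $\pi(t)-2\Phi(-|\hat x-x|/\sqrt{v_0})\to0$ in probability, uniformly for $|x|\le x_1$, for each fixed $x_1$. Here $\Phi$ is the standard normal distribution function. After division by $|x|$, the same expansions show that $\sup_{|x|>x_1}\pi(t)\le a$ with limiting probability arbitrarily close to one when $x_1$ is large. This proves part 2. □

## Appendix C: Proof of Theorem 4

In C.1–C.5, the constants in $O(\cdot)$ depend only on $n$, $d$ and $a$. Put $h=2/\nu$ and $s=S/\nu$. The density of $s$ on $\mathbb S_+$ is proportional to $(\det s)^{1/h}e^{-\langle K,s\rangle/h}$.

### C.1 The operator

For $A\in\mathbb S$, let $\partial_A$ be the directional derivative in $s$, and define

$$D_Ag=(\det s)^{-1/h}\,h\,\partial_A\{(\det s)^{1/h}g\}=h\,\partial_Ag+\langle A,s^{-1}\rangle g.$$

These operators commute. We obtain $F(D)$ from $F$ by replacing each linear function $\langle A,\cdot\rangle$ with $D_A$. For smooth $g$ with compact support, integration by parts gives $E_K(D_Ag)=\langle A,K\rangle E_Kg$. Hence

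$$E_K\{F(D)^2g\}=F(K)^2E_Kg. \tag{C.1}$$

This is Wijsman's device, in the form of the Wishart identity of Haff (1979).

### C.2 Local coefficients and scales

Choose $M$ with $M^TM=s^{-1}$, and put

$$F_s(u)=F\{M^T(I+\sqrt h\,u)M\},\qquad u\in\mathbb S.$$

Let $c_0(s)=F_s(0)$. For $1\le i\le d$, let $c_i(s)$ be the Euclidean norm of the tensor of $i$th derivatives of $F_s$ at $0$. Another choice of $M$ changes $u$ by an isometry, so the $c_i$ are well defined. They do not all vanish, the $c_i^2$ are smooth, and the statistic (7.1) is $z=c_0/c_1$. We put $|z|=\infty$ if $c_1=0\ne c_0$.

Let $J$ be the largest integer with $2^J\le\nu^{1/4}$. Fix a smooth nonincreasing function $\eta$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $0\le j\le J$ define

$$\omega_j=\frac{\sum_{i\ge2}4^{ji}c_i^2}{\sum_{i\ge0}4^{ji}c_i^2},\qquad\chi_j=\eta(\omega_j),\qquad w_j=\chi_j-\chi_{j+1},$$

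with $\chi_{J+1}=0$. The quantity $\omega_j$ measures the nonlinearity of $F$ over $2^j$ standard errors.

Passing from $j$ to $j+1$ multiplies the terms with $i\ge2$ by at least $16$, and the other terms by at most $4$. Thus $\omega_{j+1}\le1/2$ implies $\omega_j\le1/5$. In particular $w_j\ge0$, and the support of $w_j$ lies in $\{\omega_j\le1/2\}$.

Let $j_s$ be the largest $j\le J$ with $\omega_j(s)\le1/2$, or $-1$ if there is none. In a neighborhood of $s$, only the weights with index $j_s-1$ or $j_s$ can be nonzero. The weights sum to at most one, and to exactly one if $j_s\ge1$. Moreover,

$$\omega_j\le1/2\quad\Longrightarrow\quad c_i\le2^{-j}(c_0^2+c_1^2)^{1/2}\quad\text{for all }i\ge2. \tag{C.2}$$

### C.3 The solution for a linear hypothesis

Put $\varepsilon_j=(z_*/2)\,2^{-j/(4d)}$. Choose a smooth even function $\tau_j$ with these properties:

- it is nondecreasing in $|z|$;
- it equals $0$ for $|z|\le z_*-\varepsilon_j$ and $1$ for $|z|\ge z_*+\varepsilon_j$;
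- its standard normal mean is $a$;
- its derivatives of order at most $2d$ are $O(2^{j/2})$.

To obtain it, rescale a fixed smooth step to width $\varepsilon_j$ and slide it until the mean is $a$. Define

$$\gamma_j(z)=e^{z^2/2}\int_z^\infty(x-z)\{\tau_j(x)-a\}e^{-x^2/2}\,dx.$$

Since $z-d/dz=-e^{z^2/2}(d/dz)e^{-z^2/2}$ as operators,

$$(z-d/dz)^2\gamma_j=\tau_j-a. \tag{C.3}$$

The function $(\tau_j-a)e^{-x^2/2}$ is even and has integral zero, so $\gamma_j$ is even. On $[0,\infty)$ that function changes sign once, from negative to positive. Its upper tail integrals there are nonnegative, so $\gamma_j\ge0$.

For $b>0$ put $G_j(x,b)=\gamma_j(x/\sqrt b)/b$. When $x^2\ge4z_*^2b$, a change of variable gives

$$G_j(x,b)=\frac{1-a}{x^2}\int_0^\infty r\exp\Big(-r-\frac{br^2}{2x^2}\Big)\,dr.$$

Hence $G_j$ extends smoothly to $b=0$, $x\ne0$, with value $(1-a)/x^2$.

On the set $\{x^2+b=1,\ b\ge0\}$, the derivatives of $G_j$ of order at most $2d$ are $O(2^{j/2})$. Where $x^2\ge4z_*^2b$ this follows from the last display. Elsewhere $b$ is bounded away from zero and $x/\sqrt b$ is bounded, so it follows from the bounds on $\tau_j$.

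### C.4 The basic estimate

Define

$$g_j=w_j\,G_j(c_0,c_1^2),\qquad g_+=\Big(\sum_{i=0}^dc_i^2\Big)^{-1},$$

with $g_j=0$ off the support of $w_j$. By (C.2), $(c_0,c_1)\ne0$ on that support. These functions are therefore smooth, with $g_j\ge0$ and $g_+>0$.

**Lemma 1** *There is a constant $C_0\ge1$, depending only on $n,d,a$, such that everywhere on $\mathbb S_+$*

$$\big|F(D)^2g_j-w_j\{\tau_j(z)-a\}\big|\le C_0\,2^{-j/2},\qquad|F(D)^2g_+|\le C_0.$$

*Proof* For invertible $M$, substitute $s'=MsM^T$ and $F'(K')=F(M^TK'M)$. This preserves the $c_i$ and carries $F(D)$ to $F'(D)$. It is thus enough to prove the bounds at $s=I$. Multiplying $F$ by a nonzero constant also leaves both expressions unchanged, so we may normalize $F$ as convenient.

Put $L=2^j$, so that $\sqrt h=O(1/L)$. Use the coordinate $y$ defined by $s=I+\sqrt h\,y$. For functions of $y$, write $A\simeq B$ if all derivatives of $A-B$ at $y=0$, of orders $0$ to $2d$, are $O(1/L)$. Let

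$$f(u)=F(I+\sqrt h\,u),\qquad\beta(y)=-y(I+\sqrt h\,y)^{-1},\qquad M(y)=(I+\sqrt h\,y)^{-1/2}.$$

Then $\beta\simeq-y$ and $M\simeq I$. Since $s^{-1}=I+\sqrt h\,\beta$,

$$F(D)=f(\nabla_y+\beta),\qquad F_s(u)=f(\beta+MuM). \tag{C.4}$$

*The weights vary slowly.* Normalize $f_L(u)=f(Lu)$ so that the denominator of $\omega_j(I)$ is one. Its coefficients are then $O(1)$. By (C.4),

$$F_s(Lu)=f_L(\beta/L+MuM).$$

Since $\beta/L\simeq0$ and $M\simeq I$, each coefficient of this polynomial in $u$ is $\simeq$ its value at $y=0$. Now $\omega_j$ is a ratio of two fixed quadratic forms in these coefficients, with denominator one at $y=0$. Thus $\omega_j\simeq\omega_j(I)$. The same argument applies to $\omega_{j+1}$ if $j<J$. Hence $w_j\simeq w_j(I)$.

*The polynomial is nearly linear.* If $\omega_j(I)>1/2$, then $w_j$ vanishes near $I$ and there is nothing to prove. Otherwise, normalize so that $c_0^2+c_1^2=1$ at $I$. Let $\ell(u)=x+\langle v,u\rangle$ be the affine part of $f$, so that $x^2+\|v\|^2=1$. By (C.2), the coefficients of $f-\ell$ are $O(1/L)$. By (C.4),

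$$c_0\simeq x-\langle v,y\rangle,\qquad c_1^2\simeq\|v\|^2,$$

with equality of values at $y=0$. Put

$$\tilde g(y)=w_j(I)\,G_j(x-\langle v,y\rangle,\|v\|^2).$$

By the chain rule, the derivatives at $0$ of order at most $2d$ are $O(L^{1/2})$ for $\tilde g$, and $O(L^{-1/2})$ for $g_j-\tilde g$.

The operator $f(\nabla_y+\beta)^2$ has order at most $2d$. Its coefficients at $0$ are fixed polynomials in the coefficients of $f$ and the derivatives of $\beta$ at $0$. They are therefore bounded, and within $O(1/L)$ of those of $\ell(\nabla_y-y)^2$. Consequently

$$F(D)^2g_j(I)=\{\ell(\nabla_y-y)^2\tilde g\}(0)+O(L^{-1/2}).$$

If $v\ne0$, put $\zeta=(x-\langle v,y\rangle)/\|v\|$. On functions of $\zeta$, the operator $\ell(\nabla_y-y)$ acts as $\|v\|(\zeta-d/d\zeta)$. By (C.3), the main term is $w_j(I)\{\tau_j(z)-a\}$. If $v=0$, the main term is $x^2w_j(I)G_j(x,0)=w_j(I)(1-a)$, which is the same expression at $|z|=\infty$.

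*The function $g_+$.* Normalize so that $\sum c_i^2=1$ at $I$. By (C.4), the derivatives of $g_+$ of order at most $2d$ and the coefficients of $F(D)^2$ are all $O(1)$ at $y=0$. □

### C.5 The test and property 1

Put $\bar a=\min(a,1-a)$, $\Lambda=5C_0/\bar a$ and $\lambda_j=(1+\Lambda2^{-j/2})^{-1}$. Define

$$g=\sum_{j=0}^J\lambda_jg_j+\frac{g_+}{\Lambda\nu},\qquad\varphi=a+F(D)^2g.$$

We first check that $0\le\varphi\le1$. If $j_s=-1$, then $|\varphi-a|\le C_0/\Lambda\le\bar a$. Otherwise write $k=j_s$. Only the indices $k-1$ and $k$ contribute, and the $\lambda_j$ increase with $j$. Lemma 1 gives

$$\varphi=a+\sum_j\lambda_jw_j\{\tau_j(z)-a\}+\mathcal E,\qquad|\mathcal E|\le3C_0\lambda_k2^{-k/2}+\frac{C_0}{\Lambda\nu}.$$

We have $1-\lambda_k=\Lambda\lambda_k2^{-k/2}$ and $1-\lambda_k\ge1/(2\nu)$. Hence

$$|\mathcal E|\le5C_0(1-\lambda_k)/\Lambda=\bar a(1-\lambda_k).$$

On the other hand, $\varphi-\mathcal E$ lies between $a(1-\lambda_k)$ and $1-(1-a)(1-\lambda_k)$. Thus $\varphi\in[0,1]$.

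The same formula gives the following bound. If $k=j_s\ge1$ and $\big||z|-z_*\big|\ge\varepsilon_{k-1}$, then

$$\big|\varphi-1\{|z|>z_*\}\big|\le2(1-\lambda_{k-1}). \tag{C.5}$$

Both $\varepsilon_{k-1}$ and $1-\lambda_{k-1}$ tend to zero as $k\to\infty$.

To apply (C.1), let $\psi_R(s)=\eta\{(\operatorname{tr}s+\operatorname{tr}s^{-1})/R\}$. This function has compact support and increases to one as $R\to\infty$. After the substitution in Lemma 1, the sum of traces becomes $\operatorname{tr}(As)+\operatorname{tr}(A^{-1}s^{-1})$ for some positive definite $A$. Its derivatives in $y$ at $0$, up to order $2d$, are bounded by a constant times its value. Those of $\psi_R$ are therefore $O(1)$, uniformly in $R$ and in the base point.

The bounds in the proof of Lemma 1 now show that, for fixed $N$, the function $F(D)^2(\psi_Rg)$ is bounded uniformly in $s$ and $R$. It converges pointwise to $F(D)^2g$. By dominated convergence and (C.1),

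$$E_K\varphi-a=\lim_{R\to\infty}F(K)^2E_K(\psi_Rg).$$

The limit is zero if $F(K)=0$. Otherwise it is positive, because $g>0$ and $\psi_R$ increases to one. This proves property 1.

### C.6 Properties 2 and 3

Suppose that $s^{-1}$ lies in a small neighborhood of a point where $\nabla F\ne0$. Then $c_1$ is of exact order $\sqrt h$, and $c_i=O(h^{i/2})$. Hence

$$\omega_J=O(4^Jh)=O(\nu^{-1/2}), \tag{C.6}$$

so $j_s=J$ for large $N$, and $J\to\infty$. Under the sequences in property 2, the delta method gives $z$ a nondegenerate normal limit. Property 2 follows from (C.5).

For property 3, the substitution in Lemma 1 allows us to take $K_N=I$. Put $\delta=\min\{1,\delta_{F_N}(I)\}$ and $r=\delta/(4\sqrt h)$, so that $r\to\infty$. With probability tending to one, $\|s^{-1}-I\|\le\delta/2$. On this event $F_s$ has no complex zero with $\|u\|<r$.

For every real unit vector $u$ we can then factor

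$$F_s(xu)=c_0\prod_l(1-x/x_l),\qquad|x_l|\ge r,$$

with at most $d$ factors. It follows that $c_i=O(|c_0|r^{-i})$, with constants depending only on $n$ and $d$. Thus $|z|\to\infty$, and $\omega_j\to0$ for every fixed $j$. Hence $j_s\to\infty$, and (C.5) gives $\varphi\to1$ in probability. □

## Appendix D: Proof of Theorem 3

We use the Jacobian criterion: the transcendence degree over $\mathbb R$ of a family of real rational functions equals the generic rank of their Jacobian matrix. Let $r$ be the generic rank of $dK$.

### D.1 Necessity

If $\alpha$ is not identifiable, then $(K,\alpha)$ has generic rank $r+1$. Around almost every $\theta_0$ there are therefore local coordinates in which $K$ depends only on the first $r$ coordinates and $\alpha$ is the next one.

Put $t=\alpha(\theta_0)$. Every $\theta$ near $\theta_0$ has the same $K$ as some $\theta'$ with $\alpha(\theta')=t$. For any exact set, randomized or not, it follows that $\Pr_\theta(t\in\mathcal C)=1-a$ near $\theta_0$.

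This probability is real analytic in the natural parameter $K$, hence in $\theta$. Since $\Theta$ is connected, it is constant. The set is trivial.

### D.2 An efficient polynomial

Let $\alpha$ be identifiable, and let $P$ in (3.1) have degree $e$ in $t$. Its leading coefficient does not vanish identically on the model. By minimality, neither does $\partial_tP(K(\theta),\alpha(\theta))$.

Choose $r$ entries of $K$ that form a transcendence basis on the model. Each of the other $c=\dim\mathbb S-r$ entries has a minimal polynomial over them. Clearing denominators gives polynomials $f=(f_1,\dots,f_c)^T$ that vanish on the model. Their gradients are generically independent, since their derivatives in those $c$ entries form a diagonal matrix with generically nonzero diagonal.

We project these constraints out of $P$, as in efficient moment estimation (Hansen 1982). With gradients taken in $K$, put

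$$\Omega_{ij}=\operatorname{tr}(K\nabla f_i\,K\nabla f_j),\qquad b_i=\operatorname{tr}(K\nabla P\,K\nabla f_i),$$

$$F(K,t)=\det(\Omega)\,P-b^T\operatorname{adj}(\Omega)\,f.$$

If $c=0$, put $F=P$ and $\det\Omega=1$. The polynomial $F$ has degree at most $e$ in $t$, and on the model

$$F(K(\theta),t)=\det(\Omega)\,P(K(\theta),t). \tag{D.1}$$

For no real $t$ does this vanish identically in $\theta$. Otherwise the minimal polynomial would have a constant root, and $\alpha$ would be constant.

Call $\theta$ *regular* if $dK$ has rank $r$ and none of the following vanishes there: $d\alpha$, $\det\Omega$, $\partial_tP(K,\alpha)$, and the leading coefficient of $P$. Almost every $\theta$ is regular.

At a regular $\theta$ and at $t=\alpha$, both $P$ and $f$ vanish. Hence $\partial_tF=\det(\Omega)\,\partial_tP\ne0$ and

$$\nabla F=\det(\Omega)\Big\{\nabla P-\sum_i(\Omega^{-1}b)_i\nabla f_i\Big\}.$$

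The matrix $K\nabla F\,K$ is therefore orthogonal to every $\nabla f_i$. By a dimension count, it lies in the range of $dK$.

Differentiating $F(K(\theta),\alpha(\theta))=0$ gives

$$d\alpha(u)=-\langle\nabla F,dK(u)\rangle/\partial_tF.$$

In particular $\nabla F\ne0$. By the Cauchy–Schwarz inequality,

$$\langle\nabla F,A\rangle^2\le\operatorname{tr}\{(K\nabla F)^2\}\operatorname{tr}\{(\Sigma A)^2\},$$

with equality at $A=K\nabla F\,K$. This matrix is attainable in (3.2), so

$$v(\theta)=2\operatorname{tr}\{(K\nabla F)^2\}/(\partial_tF)^2. \tag{D.2}$$

### D.3 The confidence set

Let $\varphi_t$ be the test of Theorem 4 for $F(\cdot,t)$, using the same degree bound for all $t$.

The statistic $V^{(1)T}S^{-1}V^{(1)}$ has the beta distribution with parameters $n/2$ and $(N-n)/2$, whatever $\Sigma$ is. By Basu's theorem in the unrestricted Gaussian model, it is independent of $S$. Its probability integral transform $\xi$ is uniform on $(0,1)$. Define

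$$\mathcal C_N=\{t:\varphi_t(S)<\xi\}.$$

Then $\Pr_\theta(t\in\mathcal C_N)=1-E_\theta\varphi_t$. Properties 1 and 2 follow from (3.1), (D.1) and part 1 of Theorem 4. The set is nontrivial because, for each $t$, expression (D.1) is nonzero for some $\theta$.

For property 3, fix a regular $\theta$. Take $\delta$ so small that $\nabla F$ and $\partial_tF$ do not vanish for $|t-\alpha|\le\delta$ and $K'$ near $K$. With probability tending to one, $F(\hat K,\cdot)$ has a unique root $\hat\alpha_N$ in this interval. The delta method and (D.2) give its stated limit distribution.

On this interval (C.6) holds uniformly in $t$, so $j_s=J$ with probability tending to one. Let $z_t$ be the Wald statistic for $F(\cdot,t)$. By the mean value theorem, $|z_t|$ is at least a positive constant times $\sqrt N|t-\hat\alpha_N|$ throughout the interval. Uniformly for $|t-\hat\alpha_N|\le N^{-1/3}$,

$$|z_t|=\sqrt{N/v(\theta)}\;|t-\hat\alpha_N|\,\{1+o_p(1)\}.$$

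The probability that $\xi$ lies within $2(1-\lambda_{J-1})$ of $0$ or $1$ tends to zero. The two inclusions now follow from (C.5).

Finally, consider all $t$ at distance at least $\delta$ from the candidate values. By (D.1) and the nonvanishing of the leading coefficient, $|F(K',t)|$ is at least a positive constant times $(1+|t|)^e$, for all such $t$ and all $K'$ near $K$. The derivatives of $F$ in $K'$ are $O\{(1+|t|)^e\}$. Hence, with probability tending to one, $c_i/|c_0|=O(h^{i/2})$ uniformly over these $t$. Thus $j_s=J$ and $|z_t|\to\infty$ uniformly. By (C.5), all these values are excluded simultaneously with probability tending to one. □
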